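# A Function-Counting Theorem for the Continuous Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cover's function-counting theorem is carried over to Georgiou's Continuous Perceptron, which has $n$ complex inputs and an output on the unit circle. Two results are proved for every set of $m\ge 2n+1$ patterns in general position. (1) The representable functions have a normalized volume of exactly $\binom{m-n-1}{n}$. (2) For $0<\epsilon\le1$, the largest number of them that pairwise differ by more than an angle $\epsilon$ on some pattern is $\binom{m-n-1}{n}\epsilon^{-(2n+1)}$, up to a factor $(2n)^{O(n)}$. The upper bound does not need general position. For fixed $n$ and $\epsilon$ the count therefore grows as $m^n$, as it does for a single real perceptron, although there are twice as many real parameters.

## 1 Cover's Theorem

The capacity of Rosenblatt's perceptron is described by a theorem of Cover [Cov65]. On $m$ patterns in general position in $\mathbb R^n$, a perceptron with a threshold represents exactly
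$$2\sum_{k=0}^{n}\binom{m-1}{k} \tag{1}$$
functions. This number does not depend on the patterns, and it grows as $m^n$.

Georgiou [Geo93] studied two perceptrons with complex weights. The output of the Continuous Perceptron is the phase of its net input, and the $q$-state Perceptron rounds this phase to a $q$-th root of unity. He showed that each learns what it can represent, the former within any given tolerance, and he attributed part of their power to the complex domain. We ask how many functions the Continuous Perceptron has to offer at tolerance $\epsilon$.

The usual argument divides each output circle into arcs of length $\epsilon$ and counts the regions cut out by $O(m/\epsilon)$ real hyperplanes in the weight space $\mathbb R^{2n+2}$. For fixed $n$ it gives $O((m/\epsilon)^{2n+1})$, and we know of no earlier bound with a smaller power of $m$. Here it is shown that the true order is $m^n/\epsilon^{2n+1}$, uniformly over all pattern sets in general position (Theorem 2).

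Both the lower and the upper bound come from an exact volume formula (Theorem 1). Its first case, $m=2n+1$, is the theorem of Nisse and Passare on coamoebas of linear spaces [NP12]. Other related work is discussed in Section 5.

## 2 The pattern and phase space

The patterns $\mathbf X_1,\dots,\mathbf X_m$ are nonzero vectors of $\mathbb C^{n+1}$. In [Geo93] their last component is 1, but we do not require this. They are in *general position* if any $n+1$ of them are linearly independent. Throughout,
$$d=2n+1,\qquad m\ge d,\qquad B=B(m,n)=\binom{m-n-1}{n}.$$

The net inputs are $h_j(\mathbf W)=\mathbf W^T\mathbf X_j$. Let $\Omega$ be the set of weight vectors for which no net input vanishes. On $\Omega$ the outputs are $h_j/|h_j|=e^{i\theta_j}$. Put
$$\operatorname{dist}(\mathbf W,\mathbf V)=\max_j\left|\arg\frac{h_j(\mathbf V)}{h_j(\mathbf W)}\right|.$$
We denote by $N(\epsilon)$ the largest size of a subset of $\Omega$ whose pairwise distances exceed $\epsilon$. An angle $\epsilon$ corresponds to the tolerance $2\sin(\epsilon/2)$ in [Geo93].

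The outputs depend only on the ray of $\mathbf W$, so we work on the unit sphere $\mathbb S\subset\mathbb C^{n+1}$, which has dimension $d$. Let $D(\mathbf W,r)$ be the set of points of $\mathbb S\cap\Omega$ within distance $r$ of $\mathbf W$.

At a given $\mathbf W\in\Omega$ write $u_j(\mathbf V)=h_j(\mathbf V)/h_j(\mathbf W)$. The differential of $\theta_j$ at $\mathbf W$ is
$$p_j=\operatorname{Im}u_j,$$
a real linear form on the $d$-dimensional space $\mathbb C^{n+1}/\mathbb R\mathbf W$. Since $p_j(i\mathbf W)=1$, the polytope
$$P(\mathbf W)=\operatorname{conv}\{p_1,\dots,p_m\}$$
lies in an affine space of dimension $2n$. We call $\mathbf W$ *regular* if any $d$ of the $p_j$ are linearly independent. In that case $P(\mathbf W)$ is simplicial and has dimension $2n$. We identify simplices with their index sets.

For a set $T$ of indices, $|d\theta_T|$ is the absolute value of $\bigwedge_{j\in T}d\theta_j$. When $|T|=d$, this is the absolute Jacobian of the phases in $T$. Define
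$$\rho(\mathbf W)=d!\,\operatorname{vol}_d\operatorname{conv}\{0,p_1,\dots,p_m\},\qquad \mu(A)=\frac1{2\pi^d}\int_A\rho. \tag{2}$$
As in the construction of Holmes and Thompson [HT79], $\mu$ multiplies a volume of vectors by a volume of linear forms. It can therefore be computed in any coordinates on the set of rays.

We normalize volume in the affine hull of $P(\mathbf W)$ so that $P(\mathbf W)$ has volume $\rho(\mathbf W)$. The simplex $T$ then has volume $|d\theta_T|$.

Finally, suppose that the patterns are in general position and $|J|=k\le n$. The space $K_J=\bigcap_{j\in J}\ker h_j$ has complex dimension $n-k+1$, and the other $m-k$ net inputs are in general position on it. All the definitions above apply to this *restricted system*, with $(m-k,n-k)$ in place of $(m,n)$. For this reason $n=0$ is allowed in Theorem 1 and in Lemmas 1 and 3. Elsewhere $n\ge1$.

## 3 The Volume Theorem

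**Theorem 1** For any $m\ge2n+1$ patterns in general position,
$$\mu(\mathbb S)=\binom{m-n-1}{n}.$$

The proof uses random desired outputs. Let $\phi_1,\dots,\phi_m$ be independent and uniform modulo $\pi$, and put
$$H_j=\{\mathbf W:\operatorname{Im}(e^{-i\phi_j}h_j(\mathbf W))=0\},\qquad \Pi_S=\bigcap_{j\in S}H_j.$$
Two lemmas are needed. In these and all later lemmas the patterns are in general position. The first is essentially the argument of [NP12].

**Lemma 1**

(a) If $|S|=2n$ and $j\notin S$, then almost surely $h_j$ maps $\Pi_S$ bijectively onto $\mathbb C$.

(b) If $|T|=d$, then almost surely $\Pi_T$ is a real line spanned by a unit vector $\mathbf W_T\in\Omega$. For every measurable $g\ge0$ with $g(-\mathbf W)=g(\mathbf W)$,
$$\mathbb E\,g(\mathbf W_T)=\frac1{2\pi^d}\int_{\mathbb S}g\,|d\theta_T|. \tag{3}$$

(c) Almost every $\mathbf W\in\mathbb S$ is regular, and $\mathbf W_T$ is almost surely regular.

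**Proof:** (a) On $\ker h_j\cong\mathbb C^n$, consider the $2n$ forms $e^{-i\phi_l}h_l-e^{i\phi_l}\overline{h_l}$, $l\in S$, as linear forms in the coordinates and their conjugates. By Laplace expansion their determinant is a linear combination of the distinct characters
$$\exp\Big(-i\sum_{l\in A}\phi_l+i\sum_{l\in S\setminus A}\phi_l\Big),\qquad A\subset S,\quad |A|=n.$$
General position makes the coefficients nonzero. Hence the determinant is almost surely nonzero, and $\Pi_S\cap\ker h_j=\{0\}$. Since $\dim_{\mathbb R}\Pi_S\ge2$, this proves (a).

(b) By (a), every $h_j$ is injective on $\Pi_T$. For $j\in T$ its values lie on a real line, so $\dim\Pi_T\le1$. Counting equations gives $\dim\Pi_T\ge1$. Thus almost every point has exactly two preimages, $\pm\mathbf W_T$, under the map
$$(\theta_j)_{j\in T}:\mathbb S\cap\Omega\to(\mathbb R/\pi\mathbb Z)^d.$$
Equation (3) is the change of variables formula for this map.

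(c) Taking $g=1$ shows that the Jacobian is not identically zero. It is real analytic on the connected manifold $\mathbb S\cap\Omega$, so it vanishes only on a null set. By (3), $\mathbf W_T$ almost surely avoids any given null set. ∎

A set $S$ of $2n$ indices is called *coherent* if the bijections $h_j:\Pi_S\to\mathbb C$, $j\notin S$, all induce the same orientation of the plane $\Pi_S$.

**Lemma 2** Almost surely the following holds for $|S|=2n$ and every regular $\mathbf W\in\Pi_S$: the set $S$ is a facet of $P(\mathbf W)$ if and only if it is coherent.

**Proof:** Complete $\mathbf W$ to a basis $(\mathbf W,\mathbf V)$ of $\Pi_S$. For $j\in S$ we have $p_j(\mathbf V)=0$. For $j\notin S$, the number $p_j(\mathbf V)$ is nonzero, and its sign is the orientation of the pair $(h_j(\mathbf W),h_j(\mathbf V))$. So coherence says that all the other points lie on one side of the hyperplane through $S$. ∎

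**Proof of Theorem 1:** We use induction on $n$. For $n=0$ the sphere is a circle, $\rho=1$, and $\mu(\mathbb S)=1$.

Let $n\ge1$. Let $F$ be the expected number of coherent sets, and $F_j$ the expected number of those containing $j$. Then
$$\sum_jF_j=2nF. \tag{4}$$

*Coherent sets that omit $j$.* At a regular $\mathbf W$, the pyramids with apex $p_j$ over the facets not containing $j$ partition $P(\mathbf W)$. Therefore
$$\rho=\sum_{S\not\ni j}\mathbf 1[S\text{ is a facet}]\,|d\theta_{S\cup\{j\}}|.$$
Integrate, and apply (3) and Lemma 2 to each term. This gives
$$\mu(\mathbb S)=F-F_j. \tag{5}$$

*Coherent sets that contain $j$.* Let $\mathbf U$ be regular for the restricted system on $K=\ker h_j$. Denote the polytope and the density of that system by $P_K(\mathbf U)$ and $\rho_K(\mathbf U)$. For $l\ne j$ consider the forms
$$\tilde p_l(\mathbf V)=\operatorname{Im}\frac{h_l(\mathbf V)}{h_l(\mathbf U)},\qquad \mathbf V\in H_j/\mathbb R\mathbf U.$$
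They equal 1 at $i\mathbf U$, so their convex hull $\tilde P(\mathbf U)$ lies in an affine space of dimension $2n-1$. It depends on $\phi_j$ but not on the other random phases. Restriction from $H_j$ to $K$ projects $\tilde P(\mathbf U)$ onto $P_K(\mathbf U)$, which has dimension $2n-2$.

Let $T\not\ni j$ have $2n-1$ elements, and put $S=T\cup\{j\}$. Lemma 1 for the restricted system gives a vector $\mathbf U_T$ spanning $\Pi_S\cap K$. Complete it to a basis $(\mathbf U_T,\mathbf V)$ of $\Pi_S$. At $\mathbf U_T$, the number $\tilde p_l(\mathbf V)$ vanishes for $l\in T$. For $l\notin S$ it is nonzero and records the orientation of $h_l$. Thus, almost surely,

1. the hyperplane through the points $\tilde p_l$, $l\in T$, contains no other $\tilde p_l$;
2. $T$ is a facet of $\tilde P(\mathbf U_T)$ exactly when $S$ is coherent.

The line of $\mathbf U_T$ is independent of $\phi_j$, and its density is positive almost everywhere. So the first statement holds for almost every pair $(\mathbf U,\phi_j)$, for all $T$ at once.

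For such a pair, $\tilde P(\mathbf U)$ is simplicial of dimension $2n-1$. Its upper facets project to one triangulation of $P_K(\mathbf U)$, and its lower facets project to another. Hence, on $K$,
$$\sum_{T\text{ facet of }\tilde P(\mathbf U)}|d\theta_T|=2\rho_K(\mathbf U).$$
Fix $\phi_j$ and integrate. By (3), the second statement and the induction hypothesis,
$$F_j=2B(m-1,n-1)=2\binom{m-n-1}{n-1}. \tag{6}$$

Equations (4), (5) and (6) give
$$\mu(\mathbb S)=\Big(\frac mn-2\Big)\binom{m-n-1}{n-1}=\binom{m-n-1}{n}. \qquad ∎$$

## 4 The Counting Theorem

**Theorem 2** There is an absolute constant $c>0$ with the following property. For $n\ge1$, any $m\ge2n+1$ patterns in general position, and $0<\epsilon\le1$,
$$\binom{m-n-1}{n}\Big(\frac{c}{n^{10}\epsilon}\Big)^{2n+1}\le N(\epsilon)\le\binom{m-n-1}{n}\Big(\frac{180n^2}{\epsilon}\Big)^{2n+1}. \tag{7}$$
The upper bound also holds for patterns that are not in general position.

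To pass from volume to number, we must estimate the volume of a ball independently of the patterns. Lemma 3 does this for the upper bound. Lemmas 4 to 6 do it for the lower bound at small $\epsilon$, and Lemma 7 covers the remaining values of $\epsilon$.

For $\mathbf W\in\Omega$ and $0<r\le1$, let $C(\mathbf W,r)$ be the closed cone of vectors $\mathbf V$ such that, for each $j$, either $u_j(\mathbf V)=0$ or $|\arg u_j(\mathbf V)|\le r$. We call $\mathbf W$ *$r$-interior* if every nonzero vector of this cone belongs to $\Omega$.

**Lemma 3** If $\mathbf W$ is $r$-interior, then
$$\mu(D(\mathbf W,r))\ge\frac12\Big(\frac r{\pi d}\Big)^d.$$

**Proof:** Put $D=D(\mathbf W,r)$ and $\delta=r/d$. On $D$ use the continuous branches $\alpha_j=\arg u_j\in[-r,r]$. We prove the following by induction on $k=0,\dots,d$. If a real subspace $L$ of dimension $k+1$ contains a point $\mathbf V\in D(\mathbf W,r-k\delta)$, then
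$$\int_{L\cap D}\max_{|T|=k}|d\theta_T|\ge\delta^k. \tag{8}$$
For $k=0$ the integral counts the points of the nonempty set $L\cap D$.

For $k\ge1$, follow a path in $L\cap\mathbb S$ from $\mathbf V$ towards $-\mathbf V$ for as long as it stays in $C(\mathbf V,\delta)$. This closed cone is contained in $C(\mathbf W,r)$. So the path stays in $\Omega$, endpoint included, and at the endpoint some $\alpha_j$ has changed by exactly $\delta$. In particular, $h_j$ maps $L$ onto $\mathbb C$.

For each $t$ in an interval of length $\delta$, the level set $\{\alpha_j=t\}$ in $L\cap D$ therefore contains a point of $D(\mathbf W,r-(k-1)\delta)$. This level set is $L_t\cap D$, where
$$L_t=\{\mathbf Y\in L:\operatorname{Im}(e^{-it}u_j(\mathbf Y))=0\}$$
has dimension $k$. Keep only the sets $T$ containing $j$ in (8). Fubini's theorem and the induction hypothesis give the lower bound $\delta\cdot\delta^{k-1}$.

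Now take $k=d$ and use $\rho\ge\max_T|d\theta_T|$. ∎

For the lower bound we compare changes of phase with changes of magnitude. At $\mathbf W\in\Omega$ put
$$a(\mathbf V)=\max_{j,l}\operatorname{Re}\big(u_j(\mathbf V)-u_l(\mathbf V)\big),\qquad b(\mathbf V)=\max_{j,l}\operatorname{Im}\big(u_j(\mathbf V)-u_l(\mathbf V)\big).$$
We call $\mathbf W$ *$\kappa$-round* if $a(\mathbf V)\le\kappa b(\mathbf V)$ for all $\mathbf V$.

Let $S$ be coherent, and let $\Gamma_S$ be the projective line of $\Pi_S$. Almost surely no $h_j$ vanishes identically on $\Pi_S$, by Lemma 1(b), and we assume this. Along $\Gamma_S$ the phases in $S$ are locally constant and the others all turn in one direction. So $a$ and $b$ restrict to the line elements
$$a=\max_{j,l}\big|d\log|h_j/h_l|\big|,\qquad b=\max_j|d\theta_j|.$$

**Lemma 4** For coherent $S$ and $\kappa>0$,
$$\int_{\Gamma_S\cap\{a>\kappa b\}}b\le\frac{1200n}{\kappa}\int_{\Gamma_S}b.$$

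**Proof:** Put $\beta=\int_{\Gamma_S}b$. Each $\theta_j$ with $j\notin S$ turns through $\pi$, so $\beta\ge\pi$.

*First partition.* Cut $\Gamma_S$ at the zeros of the $h_j$, $j\in S$. Cut it further to obtain at most $2n+\beta$ arcs, each with $\int b\le1$. Parametrize one arc as $\mathbf W'+\tau\mathbf W''$, $\tau>0$.

For any $j$, write $h'=h_j(\mathbf W')$ and $h''=h_j(\mathbf W'')$. The net input has no zero inside the arc and its phase turns by at most 1. Hence $R=\operatorname{Re}(h''\overline{h'})\ge0$, and
$$\tau\frac{d}{d\tau}\log|h_j|=\frac{\tau R+\tau^2|h''|^2}{|h'|^2+2\tau R+\tau^2|h''|^2}\in[0,1].$$
It follows that $a\le|d\tau/\tau|$ on the arc.

*Second partition.* Choose an affine coordinate $t$ on $\Gamma_S$ in which $h_j$ is a constant multiple of $t-z_j$ and $\operatorname{Im}z_j>0$, for all $j\notin S$. Coherence makes this possible. Then $|d\theta_j|=f_j(t)|dt|$, where
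$$f_j(t)=\frac{\operatorname{Im}z_j}{|t-z_j|^2}.$$
Assign to $z_j$ the dyadic interval $Q\ni\operatorname{Re}z_j$ with $|Q|\le\operatorname{Im}z_j<2|Q|$. Keep one index for each interval that occurs. Two functions $f_j$ with the same interval differ by a factor at most $2(1+\sqrt2)^2<12$.

On its own interval, $f_j\ge2/(5|Q|)$. The dyadic intervals containing a given $t$ have distinct lengths, so
$$\sum_Q\frac{\mathbf 1_Q(t)}{|Q|}\le5\max_jf_j(t).$$
Integration shows that at most $5\beta$ indices are kept.

Two distinct functions $f_j$ agree at no more than two points. The upper envelope of $s$ such functions has at most $2s-1$ pieces, by the Davenport–Schinzel bound of order two [SA95]. Thus $\Gamma_S$ splits into at most $10\beta$ arcs, on each of which
$$|d\theta_l|\le b\le12|d\theta_l|$$
for a single index $l\notin S$.

*Common refinement.* The two partitions together give at most $2n+11\beta\le12n\beta$ arcs. On one of them use $\psi=\theta_l$, modulo $\pi$, as the coordinate. Then $\tau$ is a constant multiple of $\sin(\psi-\psi')/\sin(\psi-\psi'')$ for some $\psi',\psi''$. So $a>\kappa b$ implies
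$$|\cot(\psi-\psi')|+|\cot(\psi-\psi'')|>\kappa.$$
This holds on a set of $\psi$ of measure at most $8/\kappa$. Each arc therefore contributes at most $96/\kappa$, and the total is at most $1152n\beta/\kappa$. ∎

**Lemma 5** The points that are not $\kappa$-round have $\mu$-measure at most $19200\,n^3d^2B/\kappa$.

**Proof:** Let $\mathbf W$ be regular and write $P=P(\mathbf W)$. For each facet $S$ choose $\mathbf V_S$ with $p_j(\mathbf V_S)=0$ for $j\in S$ and $p_j(\mathbf V_S)>0$ for $j\notin S$. The largest pyramid in $P$ with base $S$ has volume
$$\nu_S=\max_{j\notin S}|d\theta_{S\cup\{j\}}|.$$
Set $\nu_S=0$ when $S$ is not a facet.

We use Minkowski's centroid inequality [Sch14]. In dimension $2n$, it says that the distance from the centroid of a convex body to a supporting hyperplane is at least $1/d$ of the corresponding width. For the centroid $\bar p$ of $P$ this gives $\bar p(\mathbf V_S)\ge b(\mathbf V_S)/d$. The pyramids with apex $\bar p$ partition $P$, so
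$$\sum_S\nu_S\le d\cdot\rho. \tag{9}$$

Put $\kappa'=\kappa/(4nd)$, and call a facet *steep* if $a(\mathbf V_S)>\kappa'b(\mathbf V_S)$. Suppose $\mathbf W$ is not $\kappa$-round. Then some form $\xi=\operatorname{Re}(u_j-u_l)$ and some $\mathbf V$ satisfy $\xi(\mathbf V)>\kappa b(\mathbf V)$. Since $\xi$ vanishes at $\mathbf W$ and $i\mathbf W$, it is parallel to the affine hull of $P$. Evaluation at $\mathbf V$ shows that $p\in P$ and $p+t\xi\in P$ imply $t<1/\kappa$.

Shrink $P$ about $\bar p$ by the factor $1-1/(4n)$. The resulting body $P'$ has volume at least $\rho/2$, and
$$p(\mathbf V_S)\ge\frac{b(\mathbf V_S)}{4nd}\qquad\text{for all }p\in P'\text{ and all facets }S.$$
The ray from $p\in P'$ in direction $\xi$ leaves $P$ through some facet $S$ at a time $t<1/\kappa$. That facet is steep, because
$$a(\mathbf V_S)\ge|\xi(\mathbf V_S)|=p(\mathbf V_S)/t>\kappa'b(\mathbf V_S).$$
The points of $P'$ whose rays leave through $S$ lie in a prism with base $S$ and the height of the largest pyramid over $S$. This prism has volume $2n\nu_S$. Hence
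$$\rho\le4n\sum_{S\text{ steep}}\nu_S\qquad\text{when }\mathbf W\text{ is not }\kappa\text{-round}. \tag{10}$$

Next we claim that, for each $S$ and each even measurable $g\ge0$,
$$\frac1{2\pi^d}\int_{\mathbb S}g\,\nu_S=\frac1\pi\,\mathbb E\Big[\mathbf 1[S\text{ coherent}]\int_{\Gamma_S}g\,b\Big]. \tag{11}$$
Split the region where $S$ is a facet according to the first index $j$ that attains $\nu_S$. This index also maximizes $p_j(\mathbf V_S)$, so $b=|d\theta_j|$ along $\Gamma_S$ on that part. Given the phases $\phi_l$, $l\in S$, the line of $\mathbf W_{S\cup\{j\}}$ has density $|d\theta_j|/\pi$ on $\Gamma_S$. Applying (3) and Lemma 2 to each part and adding gives (11).

Use (11) once with the indicator of steepness and once with $g=1$. By Lemma 4, inequality (9) and Theorem 1,
$$\frac1{2\pi^d}\int_{\mathbb S}\sum_{S\text{ steep}}\nu_S\le\frac{1200n}{\kappa'}\,d\cdot B.$$
Together with (10), this proves the lemma. ∎

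**Lemma 6** If $\mathbf W$ is $\kappa$-round, $\kappa\ge1$ and $0<r\le1/(36\kappa^2)$, then $\mu(D(\mathbf W,r))\le\frac12(8r)^d$.

**Proof:** On the real hyperplane $E=\{\mathbf Y:\operatorname{Re}u_1(\mathbf Y)=0\}$ put $\|\mathbf Y\|=\max_j|\operatorname{Im}u_j(\mathbf Y)|$. Roundness gives $|\operatorname{Re}u_j(\mathbf Y)|\le2\kappa\|\mathbf Y\|$, and so
$$|u_j(\mathbf Y)|\le3\kappa\|\mathbf Y\|.$$
In particular $\|\cdot\|$ is a norm. Let $Z$ be its unit ball and $Z^\circ$ the polar body.

The ray through any point of $D(\mathbf W,r)$ contains exactly one vector $\mathbf V=\mathbf W+\mathbf Y$ with $\mathbf Y\in E$. For this vector,
$$\|\mathbf Y\|\le r\max_j|u_j(\mathbf V)|\le r(1+3\kappa\|\mathbf Y\|).$$
Hence $\|\mathbf Y\|\le2r$ and $|u_j(\mathbf V)-1|\le6\kappa r$, which gives $|1/u_j(\mathbf V)-1|\le12\kappa r$. The derivative of $\theta_j$ at $\mathbf V$ in a direction $\mathbf Y'\in E$ therefore satisfies
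$$\Big|\operatorname{Im}\frac{u_j(\mathbf Y')}{u_j(\mathbf V)}\Big|\le(1+36\kappa^2r)\|\mathbf Y'\|\le2\|\mathbf Y'\|.$$

In the coordinate $\mathbf Y$, the ball thus lies in $2rZ$, and all the differentials $d\theta_j$ on it lie in $2Z^\circ$. By the Blaschke–Santaló inequality [Sch14], $\operatorname{vol}Z\cdot\operatorname{vol}Z^\circ$ is at most the squared volume of the Euclidean unit ball. That square is at most $(2\pi)^d/d!$. Definition (2) now gives
$$\mu(D(\mathbf W,r))\le\frac{(4r)^d(2\pi)^d}{2\pi^d}=\frac12(8r)^d. \qquad ∎$$

**Lemma 7** $N(1)\ge\binom{m-1}{n}\ge B$.

**Proof:** For each $n$-element set $J\subset\{1,\dots,m-1\}$, let $\mathbf U_J$ be the vector of $K_J$ with $h_m(\mathbf U_J)=1$. These vectors are distinct. Choose a complex linear form $\lambda$ for which the numbers $\operatorname{Re}\lambda(\mathbf U_J)$ are distinct, and expand it as
$$\lambda=\lambda(\mathbf U_J)h_m+\sum_{j\in J}c_{J,j}h_j.$$
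Arbitrarily near $\mathbf U_J$ there is a vector $\mathbf Y_J\in\Omega$ with $h_m(\mathbf Y_J)=1$ and with every $c_{J,j}h_j(\mathbf Y_J)$ real and nonnegative.

If $\operatorname{dist}(\mathbf Y_J,\mathbf Y_{J'})\le1$, then each $c_{J,j}h_j(\mathbf Y_{J'})$ has nonnegative real part. Therefore $\operatorname{Re}\lambda(\mathbf Y_{J'})\ge\operatorname{Re}\lambda(\mathbf U_J)$. If all the vectors are chosen near enough, this fails whenever $\operatorname{Re}\lambda(\mathbf U_{J'})<\operatorname{Re}\lambda(\mathbf U_J)$. So all pairwise distances exceed 1. ∎

**Proof of Theorem 2:** *Lower bound.* Take $\kappa=38400n^3d^2$ and $\epsilon_0=1/(36\kappa^2)$. Then $\epsilon_0\ge cn^{-10}$ for an absolute constant $c>0$. By Theorem 1 and Lemma 5, the $\kappa$-round points have measure at least $B/2$.

Suppose $\epsilon\le\epsilon_0$, and choose a maximal family of round points with pairwise distances above $\epsilon$. The $\epsilon$-balls about its members cover all the round points. Lemma 6 gives
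$$N(\epsilon)\ge B(8\epsilon)^{-d}. \tag{12}$$
If $\epsilon_0<\epsilon\le1$, Lemma 7 gives $N(\epsilon)\ge B$. In both cases $N(\epsilon)\ge B(\epsilon_0/\epsilon)^d$.

*Upper bound.* A finite family with pairwise distances above $\epsilon$ keeps this property when the patterns are slightly perturbed. We may therefore assume general position. Put $r=\epsilon/(2n+4)$.

For each $J$ with $|J|=k\le n$, choose a maximal family $\mathcal N_J$ of $r$-interior points of the restricted system on $K_J$, with pairwise distances above $2r$ in that system. Their $r$-balls are disjoint. By Theorem 1 and Lemma 3,
$$|\mathcal N_J|\le2\Big(\frac{\pi d}r\Big)^{d-2k}\binom{m-n-1}{n-k}. \tag{13}$$

Let $\mathbf W\in\Omega$. If it is not $r$-interior, move to a nonzero vector of $C(\mathbf W,r)$ at which some net inputs vanish. Restrict to the common kernel of all the vanishing net inputs, and repeat. At most $n$ net inputs can vanish at a nonzero vector. So after at most $n$ moves we reach an $r$-interior point of some $K_J$, and each phase outside $J$ has moved by at most $nr$. Some member of $\mathcal N_J$ therefore agrees with $\mathbf W$ outside $J$ to within $(n+2)r=\epsilon/2$.

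Divide the circle into at most $8/\epsilon$ arcs of length at most $\epsilon$. Record the set $J$, the member of $\mathcal N_J$, and the arc containing $\theta_j(\mathbf W)$ for each $j\in J$. Two vectors with the same record are within distance $\epsilon$. By (13) and Vandermonde's identity,
$$N(\epsilon)\le2\sum_{k=0}^n\binom mk\binom{m-n-1}{n-k}\Big(\frac{\pi d}r\Big)^{d-2k}\Big(\frac8\epsilon\Big)^k\le2\Big(\frac{60n^2}\epsilon\Big)^d\binom{2m-n-1}{n}.$$

Finally,
$$\binom{2m-n-1}{n}\Big/B=\prod_{s=n+1}^{2n}\frac{2m-s}{m-s}.$$
This product decreases with $m$, and at $m=2n+1$ it equals $\binom{3n+1}{n}\le8^n$. Since $2\cdot8^n\le3^d$, the upper bound in (7) follows. ∎

**Corollary 1**

(a) Fix $n\ge1$ and $0<\epsilon\le1$. On $m\ge2n+1$ real patterns in general position, $N(\epsilon)=\Theta(m^n)$. On the same patterns the 4-state Perceptron represents $\Theta(m^{2n})$ functions, counting weights for which no net input lies on a sector boundary.

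(b) On the patterns $\{-1,1\}^n\times\{1\}$, let $n\to\infty$ with $\epsilon\le1$ and $\log(1/\epsilon)=o(n)$. Then $N(\epsilon)=2^{n^2+o(n^2)}$, whereas the 4-state Perceptron represents $2^{2n^2+o(n^2)}$ functions.

**Proof:** After the weights are multiplied by $e^{i\pi/4}$, the 4-state output is the quadrant of the net input. On real patterns this is a pair of independent real perceptrons. So (a) follows from (1) and Theorem 2.

For (b) we use Zuev's theorem that there are $2^{n^2+o(n^2)}$ Boolean threshold functions [Zue89]. It gives the 4-state count. It also gives the lower bound on $N(\epsilon)$, since real weights realize these functions at pairwise distance $\pi$. The upper bound is (7) with $m=2^n$. ∎

Theorem 2 also tells how far any change of learning rule could improve the convergence theorem of [Geo93]. Consider a deterministic learner that knows the patterns but not the target $\mathbf W^*\in\Omega$. The patterns arrive in any order. For each one, the learner predicts a point of the circle and is then told the desired output. It *errs* if the two differ by an angle greater than $\epsilon$.

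**Corollary 2** Let $m\ge2n+1$ and $0<\epsilon\le1$. For every set of at most $m$ patterns, some learner errs at most
$$n\log_2m+O(n\log(2n/\epsilon))$$
times. For some such set, every learner can be forced to err $n\lfloor\log_2(m/n)\rfloor$ times.

**Proof:** We use the halving method [Lit88]. Start from a maximal family with pairwise distances above $\epsilon/2$. Discard a member when it misses a desired output by more than $\epsilon/2$. A member within $\epsilon/2$ of $\mathbf W^*$ is never discarded.

Predict the center of a closed arc of length $\epsilon$ that contains the outputs of the most survivors. After an error, the arc centered at the desired output is disjoint from this one, so at most half of the survivors remain. There are thus at most $\log_2N(\epsilon/2)$ errors. Apply (7), after adding patterns if there are fewer than $m$.

For the lower bound take the patterns $(x\mathbf e_k,1)$ with $1\le k\le n$ and $x=1,\dots,M$, where $M=\lfloor m/n\rfloor$. Real weights with last component $-1$ realize, independently for each $k$, any of $M+1$ cuts of the values of $x$. The outputs are $\pm1$, and every prediction misses one of these by at least $\pi/2$. Binary search forces $\lfloor\log_2(M+1)\rfloor$ errors for each $k$. ∎

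## 5 Discussion and Conclusion

In [Geo93] one complex perceptron is compared with two real ones, which have the same number of real parameters. Corollary 1 shows that the 4-state and the Continuous Perceptron fare very differently in this comparison. The first counts every crossing of a sector boundary, however slight, as a new function. The second ignores changes below its tolerance. Its additional parameters then appear in the power of $1/\epsilon$ but add nothing to the power of $m$.

The set of output vectors is known in algebraic geometry as the coamoeba of a linear space. Nisse and Passare [NP12] proved that a generic affine $n$-plane in $(\mathbb C^*)^{2n}$ has a coamoeba of volume $\pi^{2n}$. This is the case of Theorem 1 in which $P(\mathbf W)$ is a simplex. In higher codimension, the volumes of the separate coordinate projections are treated in [Nis26]. Adding the projections gives only $\mu(\mathbb S)\le\binom m{2n+1}$. The exponent falls to $n$ when the convex hull is used instead.

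For $n=1$, coherent pairs correspond to empty circles. Equation (6) is then a form of the classical fact that the exterior dihedral angles at a vertex of an ideal hyperbolic polyhedron sum to $2\pi$ [Riv96]. For general $n$, our proof gives $F=\frac m{m-n}\binom{m-n}{n}$, which is the number of facets of the cyclic $2n$-polytope with $m$ vertices.

The exponent $n$ has non-Archimedean precedents. Speyer [Spe08] showed that a tropical linear space of rank $n+1$ on $m$ elements has at most $\binom{m-2}{n}$ vertices. His count of unbounded faces uses a Vandermonde summation like ours. Basu and Patel [BP21] bounded the VC density of definable families over algebraically closed valued fields by the dimension over the field. Neither result concerns complex phases at a finite tolerance. Among the methods used above, Lemma 3 is a coarea induction of the kind familiar from metric geometry [Gro83], and Lemma 7 adapts the counting of real regions by their lowest vertices.

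Two limitations should be noted. The bounds in (7) differ by a factor $(2n)^{O(n)}$, so they are most informative when $n$ is fixed, or when $m$ or $1/\epsilon$ is superpolynomial in $n$. We do not know whether this factor can be reduced to $2^{O(n)}$. Also, the learner of Corollary 2 stores a whole family of weight vectors, and no comparable bound is claimed for the update rule of [Geo93].
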